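# Shared Factors or Contagion? A Minimax Boundary for High-dimensional Network-linked Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Factor models for network-linked data explain the resemblance of linked individuals by latent factors that drive both the ties and the observed variables. The competing explanation is contagion, in which the variables respond to the ties themselves. In this paper, we determine how strong contagion must be before the first explanation can be refuted from one network on $n$ nodes and $p$ variables measured once. The null hypothesis contains every model with i.i.d. nodes and conditionally independent links whose link function has rank at most $K$, where $3\le K\le\infty$ and eigenvalues may have either sign. Under the alternative, the network has a fixed number of factors and average degree of order $d$, with $\log n\le d\le n/2$, and the errors depend on the network in an arbitrary way. We show that the minimax detection boundary for a multivariate Moran index of the errors is of order $\min(K,p,n)^{1/4}$. Above it, a polynomial-time test with finite-sample level has power tending to one. Below it, some contagion model is asymptotically indistinguishable from a linear model with shared and individual factors. For $K=\infty$ and $p\le n$ weakly correlated errors, the boundary corresponds to a correlation of order $d^{-1/2}p^{-1/4}$ between linked nodes, which does not involve the number of nodes.

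## 1. Introduction

Many studies record a large number of variables on individuals who are also connected by a network. Latent factors give a common description of the two types of data (Fosdick & Hoff, 2015; Zhang et al., 2022). Li et al. (2024) propose a generalized factor model in which a factor may act on the network, on the variables, or on both, and they give tests that decide which factors are shared. James et al. (2024) study a related decomposition, and Fuchs-Kreiss & Levin (2025) test for association between network structure and high-dimensional covariates.

A shared factor is read as a trait that individuals have before they form ties. However, linked individuals may also be alike because they are linked. In the coauthorship data of Li et al. (2024), all seven network factors are found to be shared with the authors' use of statistical terms, but a joint paper both creates a tie and enters the term counts of both authors. We use the word contagion for any such dependence of the variables on the realized ties. Rejecting a model with a few factors does not establish contagion, since one can always appeal to further factors that are too weak to be estimated. The question is how much resemblance such factors can explain.

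In the causal inference literature, Shalizi & Thomas (2011) show that contagion and latent homophily are generically confounded. Positive results bring in further information. Ver Steeg & Galstyan (2013) allow arbitrary hidden traits, as we do, but use repeated observations with stationary transitions. Auerbach (2022), McFowland & Shalizi (2023) and Hayes & Levin (2026) specify a regression model and adjust for traits that can be learned from the network. VanderWeele (2011) and Clark (2026) assume bounds on the strength of confounding. To our knowledge, the detection boundary has not been determined when both the latent traits and the mechanism of contagion are unrestricted, nor has its dependence on the numbers of variables and factors.

This work makes three contributions. Let $K$ be the number of network factors allowed under the null hypothesis, possibly infinite, and let $r=\min(K,p,n)$.

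First, from a modeling perspective, we give an inequality satisfied by every latent factor model with i.i.d. nodes. It bounds the resemblance of linked nodes by $r^{1/4}$ times the fourth root of an observable count of four-cycles. It holds with high probability in finite samples and needs no moment, smoothness or sparsity condition.

Second, from an inference perspective, we show that the resulting test detects contagion of any form once its index $\tau$, defined in (4), is of larger order than $r^{1/4}$. Here the network has a fixed number of factors and at least logarithmic degree, and the variables may load arbitrarily strongly on these factors.

Lastly, we show that this rate is optimal for all $p$, all $K\ge3$ and all degrees between $\log n$ and $n/2$. The proof hides of order $r$ shared factors in a network that cannot be told apart from an Erdős–Rényi graph. It uses a link function with eigenvalues of both signs. Our results determine rates, and the constants are far from optimal.

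## 2. Latent Factor and Contagion Models

### 2.1. Model Setup

We observe an $n\times p$ matrix $Y$ with rows $y_i^T$ and a symmetric binary adjacency matrix $A$ with zero diagonal. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. The generalized factor model of Li et al. (2024) is

$$
Y=1_n\mu^T+Z_{23}\Lambda^T+\mathcal E,\qquad P=\alpha1_n^T+1_n\alpha^T+Z_{12}Z_{12}^T, \tag{1}
$$

with independent links $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$. Here $Z_{12}=(Z_1,Z_2)$ and $Z_{23}=(Z_2,Z_3)$, and $Z_l$ has $k_l$ columns. Our null hypothesis keeps only the feature that makes (1) an explanation by individual traits.

**Definition 1 (Latent factor model).** The law of $(A,Y)$ belongs to $\mathcal H_\infty$ if there are i.i.d. random elements $\xi_1,\dots,\xi_n$, a measurable function $f$ and a symmetric measurable function $W$ with values in $[0,1]$ such that $y_i=f(\xi_i)$ and, given the $\xi_i$,

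$$
A_{ij}\overset{ind.}{\sim}\mathrm{Bernoulli}\{W(\xi_i,\xi_j)\}\qquad(i<j). \tag{2}
$$

It belongs to $\mathcal H_K$ if also $W(\xi,\xi')=x(\xi)^TJx(\xi')$ for a measurable $\mathbb R^K$-valued function $x$ and a symmetric matrix $J$.

All of these objects may depend on $n$. Model (1) with i.i.d. factors and errors lies in $\mathcal H_{k_1+k_2+2}$, since the error of node $i$ can be included in $\xi_i$. The definition also allows non-linear loadings, any error covariance, any $k_3$, and the indefinite link functions of Rubin-Delanchy et al. (2022).

Under the alternative, factors are still present, but the errors are generated after the network and may respond to it.

**Definition 2 (Contagion model).** Let $X$ be an $n\times k_0$ random matrix with rows $x_i^T$, let $J$ be symmetric, and let $\rho=d/n$. A contagion model is

$$
A_{ij}\mid X\overset{ind.}{\sim}\mathrm{Bernoulli}(P_{ij})\quad(i<j),\qquad P=\rho XJX^T,\qquad Y=X\Lambda^T+\mathcal E, \tag{3}
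$$

where $\Lambda$ is any $p\times k_0$ matrix and the conditional law of $\mathcal E$ given $(X,A)$ is arbitrary.

The columns of $X$ collect $1_n$, $\alpha$, $Z_1$, $Z_2$ and $Z_3$, suitably scaled. Individual factors correspond to zero columns of $\Lambda$ or of $J$. The errors may come from a network autoregression, an epidemic, an equilibrium of a game, or shocks attached to the ties.

### 2.2. Strength of Contagion

Let $N=A-E(A\mid X)$ be the part of the network that the factors do not explain. We measure contagion by the following multivariate version of the statistic of Moran (1950), with $0/0=0$:

$$
\tau=\frac{|\mathrm{tr}(\mathcal E^TN\mathcal E)|}{d^{1/2}\,\|\mathcal E^T\mathcal E\|_F}. \tag{4}
$$

If $\mathcal E$ is independent of $A$ given $X$, a variance calculation gives $E(\tau^2)\le2/n$. At the other extreme, $\tau\le d^{-1/2}\|N\|\min(p,n)^{1/2}$ always, and $d^{-1/2}\|N\|=O_p(1)$ in the setting below.

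For interpretation, put $\beta=|\mathrm{tr}(\mathcal E^TN\mathcal E)|/(npd)$. Up to a constant, this is the excess covariance between linked nodes, averaged over the variables. Suppose that $p\le n$ and that the errors have variances of order one and are weakly correlated, in the sense that $\|\mathcal E^T\mathcal E\|_F\asymp np^{1/2}$. Then $\tau\asymp(pd)^{1/2}\beta$.

### 2.3. Testing Approach

Fix an integer $k\ge1$, an upper bound for $k_0$. Independently of the data, assign each node independently and uniformly to one of three groups $H$, $L$ and $R$. Group labels as subscripts denote submatrices. The procedure removes $k$ factors using group $H$, and then compares the remaining resemblance between $L$ and $R$ with the remaining four-cycles.

*Step 1: Removing the Leading Factors.* Let $(\lambda_l,v_l)$, $l\le k$, be the eigenpairs of $A_{HH}$ of largest modulus, and let $\hat d=1+n^{-1}\sum_{i,j\in H}A_{ij}$. Let $V$ contain the $\min(k,p)$ leading right singular vectors of $Y_H$. Define

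$$
M=\sum_{l\le k:\ \lambda_l^2\ge\hat d}\lambda_l^{-1}v_lv_l^T,\qquad G=A_{LR}-A_{LH}MA_{HR},\qquad U=Y(I-VV^T).
$$

Thus $G$ is the residual from a thresholded out-of-sample spectral embedding (Levin et al., 2018).

*Step 2: Comparing Resemblance with Four-cycles.* For distinct $j,j'\in R$, let

$$
h_{jj'}=\sum_{i\ne i'\in L}G_{ij}G_{i'j}G_{ij'}G_{i'j'},\qquad Q=\sum_{j\ne j'}h_{jj'}.
$$

The statistic $Q$ is a signed count of four-cycles, of the kind studied by Jin et al. (2021). Let $D$ be the maximum of $1$ and the squared norms of the rows and columns of $G$. Define

$$
\Omega=|Q|+\Big(\sum_{j\ne j'}h_{jj'}^2\Big)^{1/2}+D^2,\qquad
\hat\tau=\frac{|\mathrm{tr}(U_L^TGU_R)|}{\Omega^{1/4}\,\|U^TU\|_F}.
$$

We set $\hat\tau=0$ if $U=0$ or if a group has at most $k$ nodes. At level $\gamma\in(0,1)$, we reject $\mathcal H_K$ when

$$
\hat\tau>400\gamma^{-1}\min(K+k,p,n)^{1/4}. \tag{5}
$$

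The computation needs only two spectral decompositions and matrix products.

## 3. Theoretical Analysis

### 3.1. Level under Latent Factor Models

We first state the restriction that latent factors place on the data. All proofs are in the supplementary material at the end of the paper.

**Theorem 1.** *For all $n,p,k\ge1$, $1\le K\le\infty$ and $\gamma\in(0,1)$, and for every law in $\mathcal H_K$, the event (5) has probability at most $\gamma$.*

Because the bound is uniform, it also holds for mixtures of laws in $\mathcal H_K$, and so allows shocks common to the whole population. It also shows that $(\gamma\hat\tau/400)^4-k$ is a lower confidence bound for the number of network factors in any latent factor model for the data.

The proof applies the Cauchy–Schwarz inequality twice, as in the theory of quasi-random graphs (Chung et al., 1989). Applied directly to the data, that argument counts all closed walks of length four. Walks that retrace their own steps contribute order $nd^2$, and the resulting bound holds under contagion as well. The key step, Lemma 1, shows that these walks can be deleted when the nodes are i.i.d. What remains is $\Omega$, which is only of order $d^2$ for a network with a few factors.

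### 3.2. Power under Contagion

Limits are taken as $n\to\infty$. The quantities $p$, $d$, $K$, $\Lambda$ and the law of $\mathcal E$ may vary with $n$, and $r=\min(K,p,n)$. We make the following assumptions on model (3).

I. The $x_i$ are i.i.d. with a finite and non-singular second moment matrix. Their law, the matrix $J$ and the integers $k_0\le k$ do not depend on $n$. Moreover, $0\le x^TJx'\le1$ for all $x,x'$ in the support, and $E(x_1^TJx_2)>0$.

II. The degree parameter satisfies $\log n\le d\le n/2$.

Assumption I says that the network has a fixed number of factors and average degree of order $d$. It requires neither distinct eigenvalues nor orthogonality between shared and individual factors. Assumption II covers sparse and dense networks. Neither assumption restricts $p$, the loadings or the errors.

**Theorem 2.** *Under Assumptions I and II, if $\tau/r^{1/4}\to\infty$ in probability, then $\hat\tau/r^{1/4}\to\infty$ in probability. Hence the test (5) has power tending to one for every fixed $\gamma$, and also when $\gamma\to0$ slowly enough.*

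For Gaussian errors the condition can be stated in terms of their covariance across nodes.

**Corollary 1.** *Let Assumptions I and II hold and let $p\le n$. Suppose that, given $(X,A)$, the columns of $\mathcal E$ are independent $\mathcal N(0,\Sigma)$, where $\Sigma$ is any function of $(X,A)$ with $\|\Sigma\|=O_p(1)$. Put $\bar\beta=|\mathrm{tr}(N\Sigma)|/(nd)$. If $pd^2\bar\beta^4\to\infty$ in probability, then the test rejects $\mathcal H_\infty$ with probability tending to one.*

**Remark 1.** Suppose that each tie adds an independent Gaussian shock of variance $1/d$ to both of its endpoints, as a joint paper does in a stylized coauthorship network. Then $\Sigma=I+\{\mathrm{diag}(A1_n)+A\}/d$ and $\bar\beta\asymp1/d$. If $p\le n$ and $p/d^2\to\infty$, the data refute every latent factor model, whatever its number of factors.

## 4. Optimality of the Boundary

### 4.1. Hiding Shared Factors in a Network

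The exponent $1/4$ has a simple interpretation. Suppose that $q$ shared factors each give linked nodes a correlation of order $b$. Together they produce an apparent index of order $(qd)^{1/2}b$. They also add order $qd^4b^4$ signed four-cycles, against a standard deviation of order $d^2$. They escape the four-cycle count when $qd^2b^4$ is small, that is, when the index is small compared with $q^{1/4}$. We now construct factors that escape every test under this condition.

For $t\ge1$, let $\pi_t$ be the distribution on $\{t,-1/t\}$ with mass $1/(1+t^2)$ at $t$. It has mean zero and variance one. Given an integer $q$ and $b>0$, set

$$
t_+=(6q)^{1/2},\qquad t_-=\max(1,bt_+).
$$

Independently for each node, draw a uniform sign $s_i$ and then independent variables $\zeta_{i1},\dots,\zeta_{iq}$ as follows:

- if $s_i=1$, let $\zeta_{ia}\sim\pi_{t_+}$ and $g_{ia}=1(\zeta_{ia}<0)$;
- if $s_i=-1$, let $\zeta_{ia}\sim\pi_{t_-}$ and $g_{ia}=1-b|\zeta_{ia}|/t_+$.

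Define $z_i\in\mathbb R^q$ and the link probabilities by

$$
z_{ia}=\zeta_{ia}\prod_{c>a}g_{ic},\qquad
W_{ij}=\rho+\frac{\rho b}{2}\big\{z_i^Tz_j-(s_iz_i)^T(s_jz_j)\big\}. \tag{6}
$$

**Theorem 3.** *Let $n\ge3$ and $1\le q\le n$, let Assumption II hold, and suppose that $\kappa=qd^2b^4\le10^{-4}$. Then the following statements hold.*

*(1) We have $0\le W_{ij}\le2\rho t_-^2\le1$. Given $s_i$, the vector $z_i$ has mean zero and a diagonal covariance matrix with entries in $[1/3,1]$.*

*(2) The total variation distance between the network generated by (6) and the Erdős–Rényi graph with link probability $\rho$ is at most $C(\kappa+n^{-1})$, where $C$ is an absolute constant.*

With $y_i=z_i$, this is model (1) with $k_1=k_2=q$, $k_3=0$ and no noise, except that the network-only factors $s_iz_i$ enter with a negative sign. The link function has rank at most $2q+1$.

Thresholds for detecting high-dimensional latent structure are known for geometric and intersection graphs (Bubeck et al., 2016; Brennan et al., 2020; Göbel et al., 2026). We borrow from Brennan et al. (2020) the idea of planting one component at a time and summing the distances. The construction (6) is designed so that this argument keeps the rank proportional to $q$ and loses no logarithmic factor at any degree allowed by Assumption II.

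### 4.2. Contagion That Cannot Be Detected

Theorem 3 lets us reverse the order in which the variables and the ties are generated, with almost no change in the law of the data.

**Theorem 4.** *Let Assumption II hold, let $3\le K\le\infty$, and let $\tau_n=o(r^{1/4})$ be a positive sequence. There are contagion models $\mathbb Q_n$ satisfying Assumption I and latent factor models $\mathbb P_n\in\mathcal H_K$ such that*

$$
\mathbb Q_n(\tau\ge\tau_n)\to1
$$

*and the total variation distance between the laws of $(A,Y)$ under $\mathbb P_n$ and $\mathbb Q_n$ tends to zero. Hence every test with level $\gamma$ over $\mathcal H_K$ has power at most $\gamma+o(1)$ against $\mathbb Q_n$.*

Under $\mathbb Q_n$ the ties are assigned completely at random, so the resemblance of linked nodes is entirely an effect of the network. Under $\mathbb P_n$ the variables are fixed before any tie is formed.

Theorems 1, 2 and 4 together show that the minimax boundary is

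$$
\tau\asymp\min(K,p,n)^{1/4}.
$$

Once $K$ is of order $\min(p,n)$, further factors and non-linear link functions do not change the rate. For $K=\infty$ and weakly correlated errors as in Section 2.2, the boundary is $\beta\asymp d^{-1/2}p^{-1/4}$. At a given degree, it is lowered by measuring more variables and is unaffected by sampling more nodes.

## 5. Discussion

This work determines the order of the resemblance between linked nodes that latent factors can produce without being visible in the network. The boundary is a worst case over mechanisms of contagion. The least favourable mechanism is a pairwise Gibbs distribution on the realized network, and a specified parametric mechanism may be detectable at a lower strength.

Three limitations should be kept in view. First, the i.i.d. sampling of nodes is essential for $\mathcal H_\infty$: with fixed latent positions of unrestricted dimension, the choice $P=A$ explains any network. A rejection is therefore evidence against Definition 1 as a whole. Second, the constant in (5) is too conservative for data sets of ordinary size, and a practical calibration remains to be found. Third, Theorem 4 uses an indefinite link function. If the null hypothesis is restricted to positive-semidefinite link functions, as in Li et al. (2024), Theorems 1 and 2 still apply. Triangles then carry further information, and we expect a lower boundary, but we have not proved this. Networks of sublogarithmic degree are also left open.

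## Supplementary Material

Symbols introduced within a section below are local to it, and $C$ denotes an absolute constant.

### S1. An Inequality for I.I.D. Vectors

Sums of inner products with the diagonal removed are familiar from tests for high-dimensional means (Chen & Qin, 2010). We need a bound that holds without moment assumptions.

**Lemma 1.** *Let $\phi_1,\dots,\phi_m$ be i.i.d. vectors in a finite-dimensional Euclidean space, and let $e$ be a fixed vector. Put*

$$
S=\sum_{j\ne j'}\langle\phi_j,\phi_{j'}\rangle,\qquad S_2=\sum_{j\ne j'}\langle\phi_j,\phi_{j'}\rangle^2,\qquad B=\max_j\|\phi_j\|^2 .
$$

*For $0<\delta<1$, with probability at least $1-2\delta$,*

$$
\Big\langle e,\sum_j\phi_j\Big\rangle^2\le\|e\|^2\big\{12S+2100\,\delta^{-2}(B+S_2^{1/2})\big\}.
$$

*Proof.* Take $\|e\|=1$. If $m\le2$, the left side is at most $4B$ and $S\ge-2B$, so the claim holds. Let $m\ge3$.

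Break ties among the norms by independent uniform marks, and condition on the index, value and mark of the longest vector. Call this vector $\phi_0$. Then $B$ is fixed, and the other $l=m-1$ vectors are i.i.d. with squared norm at most $B$. Relabel them $\phi_1,\dots,\phi_l$. Under the conditional law, define

$$
\mu=E\phi_1,\qquad\nu=(l-1)\mu,\qquad Z=\sum_{j=1}^l(\phi_j-\mu),\qquad
\sigma=l\,\|E\phi_1\phi_1^T\|_F=l\,(E\langle\phi_1,\phi_2\rangle^2)^{1/2}.
$$

Let $S'$ and $\tilde S$ be the sums of $\langle\phi_j,\phi_{j'}\rangle$ and $\langle\phi_j-\mu,\phi_{j'}-\mu\rangle$ over distinct $j,j'\ge1$. The covariance matrix of $\phi_1$ is dominated by $E\phi_1\phi_1^T$. Hence $E\tilde S^2\le2\sigma^2$. Also, for every fixed unit vector $w$,

$$
E\langle w,Z\rangle^2\le E\langle w,Z+\mu\rangle^2\le\sigma .
$$

Write $\bar w=w/\|w\|$, with $\bar0=0$. Since $S'=l(l-1)\|\mu\|^2+2\langle\nu,Z\rangle+\tilde S$, we have

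$$
S'\ge\tfrac12\|\nu\|^2-\eta_1,\qquad\eta_1=2\langle\bar\nu,Z\rangle^2+|\tilde S|,\qquad E\eta_1\le4\sigma. \tag{7}
$$

Next, $S=S'+2\langle\phi_0,\nu\rangle+2\langle\phi_0,Z+\mu\rangle$. The last two terms are at least $-\|\nu\|^2/4-4B$ and $-B-\langle\bar\phi_0,Z+\mu\rangle^2$, respectively. Thus $S\ge\|\nu\|^2/4-5B-\eta_2$, where $\eta_2\ge0$ and $E\eta_2\le5\sigma$. It follows that

$$
\Big\langle e,\sum_{j=0}^l\phi_j\Big\rangle^2\le3\big(B+\|\nu\|^2+\langle e,Z+\mu\rangle^2\big)\le12S+63B+\eta_3, \tag{8}
$$

where $\eta_3\ge0$ and $E\eta_3\le63\sigma$.

To bound $\sigma$, apply (7) to the matrices $\phi_j\phi_j^T$, $j\ge1$. For these, the role of $\|\nu\|$ is played by $(l-1)\sigma/l\ge\sigma/2$, and that of $\sigma$ by $l(E\langle\phi_1,\phi_2\rangle^4)^{1/2}\le B\sigma$. Hence $S_2\ge\sigma^2/8-\eta_4$, where $\eta_4\ge0$ and $E\eta_4\le4B\sigma$.

By Markov's inequality, with probability at least $1-2\delta$ we have both $\eta_3\le63\sigma/\delta$ and $\eta_4\le4B\sigma/\delta$. The latter gives $\sigma\le32B/\delta+(8S_2)^{1/2}$. Substitution in (8) proves the lemma. ∎

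### S2. Proof of Theorem 1

Put $\delta=\gamma/5$, $c=2100\delta^{-2}$, $F=\|UU^T\|_F=\|U^TU\|_F$ and $r'=\min(K+k,p,n)$. Let $u_i^T$ be the rows of $U$.

Condition throughout on the partition, on $(\xi_i)_{i\in H}$ and on $A_{HH}$. This fixes $M$ and $V$. The variables $\omega_i=(\xi_i,A_{iH})$, $i\notin H$, are then i.i.d., and $u_i$ is a function of $\omega_i$. Given $\omega=(\omega_i)$, the entries of $G$ are independent, with variances at most $1/4$ and means $W(\xi_i,\xi_j)-A_{iH}MA_{Hj}$.

If $K=\infty$, let $\Pi$ be the identity on $\mathbb R^R$. Otherwise, let $\Pi$ be the orthogonal projection onto the span of the columns of $A_{RH}M$ and of the matrix with rows $x(\xi_j)^T$, $j\in R$. In both cases $\Pi$ is a function of $\omega_R$, the matrix $\Pi U_R$ has rank at most $r'$, and $E(G\mid\omega)(I-\Pi)=0$. Write

$$
\mathrm{tr}(U_L^TGU_R)=T_1+T_2,\qquad T_1=\mathrm{tr}(U_L^TG\Pi U_R),\qquad T_2=\langle G,U_LU_R^T(I-\Pi)\rangle .
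$$

Given $\omega$, the term $T_2$ has mean zero and variance at most $F^2/4$. Therefore, with probability at least $1-\delta$,

$$
|T_2|\le F/(2\delta^{1/2}). \tag{9}
$$

Now condition on $\omega_R$ only. The matrices $\phi_i=(G_{ij}u_i^T)_{j\in R}\in\mathbb R^{R\times p}$, $i\in L$, are i.i.d., and $T_1=\langle e,\sum_i\phi_i\rangle$ for the fixed matrix $e=\Pi U_R$. By the rank bound,

$$
\|e\|_F^2\le r'^{1/2}\|ee^T\|_F\le r'^{1/2}F.
$$

Also $\langle\phi_i,\phi_{i'}\rangle=(GG^T)_{ii'}u_i^Tu_{i'}$ and $|(GG^T)_{ii'}|\le D$. In Lemma 1 we thus have $B\le DF$ and $S_2\le D^2F^2$. With probability at least $1-2\delta$,

$$
T_1^2\le r'^{1/2}F(12|S|+2cDF),\qquad S=\sum_{i\ne i'\in L}(GG^T)_{ii'}u_i^Tu_{i'}. \tag{10}
$$

Finally, condition on $\omega_L$ only. The columns $G_{\cdot j}$ of $G$ are i.i.d. Let $\psi_j$ be $G_{\cdot j}G_{\cdot j}^T$ with its diagonal set to zero. Then

$$
\langle\psi_j,\psi_{j'}\rangle=h_{jj'},\qquad\|\psi_j\|_F^2\le D^2,\qquad S=\Big\langle U_LU_L^T,\sum_j\psi_j\Big\rangle .
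$$

The matrix $U_LU_L^T$ is fixed and has Frobenius norm at most $F$. By Lemma 1, with probability at least $1-2\delta$,

$$
S^2\le cF^2\Omega. \tag{11}
$$

The bounds (9)–(11) hold together with probability at least $1-\gamma$. Since $1\le D\le\Omega^{1/2}$ and $12c^{1/2}\le c$, they imply

$$
|T_1|+|T_2|\le\big\{(3c)^{1/2}+(4\delta)^{-1/2}\big\}r'^{1/4}F\Omega^{1/4}\le80\,\delta^{-1}r'^{1/4}F\Omega^{1/4}.
$$

This excludes (5). ∎

### S3. Proofs of Theorem 2 and Corollary 1

We use Theorem 5.2 of Lei & Rinaldo (2015). It states that if links are independent with probabilities at most $d/n$ and $d\ge\log n$, then $\|A-EA\|\le Cd^{1/2}$ with probability at least $1-n^{-1}$. Applied given $X$, it yields $\|N\|=O_p(d^{1/2})$. Since $0\le P_{ii}\le1$, also $\|A-P\|=O_p(d^{1/2})$.

By the law of large numbers, $\hat d/d$ converges in probability to a positive constant. With probability tending to one, $B=X(X_H^TX_H)^{-1}X_H^T$ is well defined. It satisfies $X=BX_H$ and $\|B\|=O_p(1)$. Put $F_0=\|\mathcal E^T\mathcal E\|_F$, so that $\|\mathcal E\|^2\le F_0$.

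*Step 1: The residual network.* Write $G=N_{LR}+\Delta$ with $\Delta=P_{LR}-A_{LH}MA_{HR}$. We show that

$$
\|\Delta\|_F^2=O_p(d). \tag{12}
$$

Abbreviate $A_0=A_{HH}$ and $P_0=P_{HH}$. By construction, $\|M\|\le\hat d^{-1/2}$ and $\|MA_0\|\le1$, so $\|MP_0\|=O_p(1)$. Since $P_0$ has rank at most $k$, Weyl's inequality gives

$$
\|A_0-A_0MA_0\|\le\max(\hat d^{1/2},\|A_0-P_0\|).
$$

The identity $A_0MA_0-P_0MP_0=(A_0-P_0)MA_0+P_0M(A_0-P_0)$ then shows that $\|P_0-P_0MP_0\|=O_p(d^{1/2})$. Moreover,

$$
\Delta=B_L(P_0-P_0MP_0)B_R^T-N_{LH}MP_0B_R^T-B_LP_0MN_{HR}-N_{LH}MN_{HR}.
$$

Let $V_0=(v_1,\dots,v_k)$, so that $M=V_0V_0^TMV_0V_0^T$. Given $X$, the partition and $A_0$, both $\|N_{LH}V_0\|_F^2$ and $\|N_{RH}V_0\|_F^2$ have mean at most $kd$. Each of the four terms therefore has spectral norm $O_p(d^{1/2})$. As $\Delta$ has rank at most $2k$, (12) follows. In particular, $\|G\|=O_p(d^{1/2})$ and $D=O_p(d)$.

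*Step 2: The four-cycles.* We show that $\Omega=O_p(d^2)$. Condition on $X$, the partition and all links with an endpoint in $H$. Then $\Delta$ is fixed, and the entries of $N_{LR}$ are independent and centred, with variances at most $\rho$. Let $\bar d=\max(d,\|\Delta\|_F^2)$ and $\bar\Delta=(|\Delta_{ij}|)$.

Expand $Q$ into sixteen terms by choosing $N$ or $\Delta$ in each of its four factors. A term with $l$ factors of $N$ is a multilinear form in distinct entries of $N_{LR}$. Its second moment is at most $l!\rho^l$ times the sum of its squared coefficients. For $l=0,1,2,3,4$, this sum is at most

$$
\|\bar\Delta\bar\Delta^T\|_F^4,\qquad\|\bar\Delta\bar\Delta^T\bar\Delta\|_F^2,\qquad n\|\Delta\|_F^4,\qquad n^2\|\Delta\|_F^2,\qquad n^4,
$$

respectively. Each is at most $n^l\bar d^{\,4-l}$. Hence $EQ^2\le C\bar d^{\,4}$.

For fixed $j\ne j'$, the variables $w_i=G_{ij}G_{ij'}$ are independent, and $h_{jj'}=\sum_{i\ne i'}w_iw_{i'}$. Let $s=\sum_iEw_i^2$ and $m=\sum_i|Ew_i|$. Grouping the terms of $h_{jj'}^2$ by the number of common indices gives

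$$
Eh_{jj'}^2\le2s^2+4sm^2+m^4\le2(s+m^2)^2.
$$

Put $a_j=n^{1/2}\rho+\|\Delta_{\cdot j}\|^2$. Since $Ew_i=\Delta_{ij}\Delta_{ij'}$ and $Ew_i^2\le(\rho+\Delta_{ij}^2)(\rho+\Delta_{ij'}^2)$, both $s$ and $m^2$ are at most $a_ja_{j'}$. Also $\sum_ja_j^2\le4\bar d^{\,2}$. Hence $\sum_{j\ne j'}Eh_{jj'}^2\le C\bar d^{\,4}$. With Step 1, this proves $\Omega=O_p(d^2)$.

*Step 3: The residual variables.* Write $U=\mathcal E+\Xi$, where

$$
\Xi=BX_H\Lambda^T(I-VV^T)-\mathcal EVV^T
$$

has rank at most $2k$. By Weyl's inequality, $\|Y_H(I-VV^T)\|\le\|\mathcal E\|$. Hence $\|X_H\Lambda^T(I-VV^T)\|\le2\|\mathcal E\|$ and $\|\Xi\|\le(2\|B\|+1)\|\mathcal E\|$.

It follows that $UU^T-\mathcal E\mathcal E^T=\Xi U^T+\mathcal E\Xi^T$ has rank at most $4k$ and spectral norm $O_p(1)F_0$. Its nuclear norm is therefore $O_p(1)F_0$. Using Step 1, we obtain

$$
\|U^TU\|_F=O_p(1)F_0,\qquad\mathrm{tr}(U_L^TGU_R)=T_0+O_p(1)\,d^{1/2}F_0,
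$$

where $T_0=\langle N_{LR},(\mathcal E\mathcal E^T)_{LR}\rangle$.

*Step 4: The random partition.* Condition on $(X,A,\mathcal E)$ and put $a_{ij}=N_{ij}(\mathcal E\mathcal E^T)_{ij}$. This array is symmetric with zero diagonal. Let $l_i=1(i\in L)-1/3$ and $l_i'=1(i\in R)-1/3$. Then

$$
T_0-\tfrac19\mathrm{tr}(\mathcal E^TN\mathcal E)=\tfrac13\sum_i(l_i+l_i')\sum_ja_{ij}+\sum_{i\ne j}a_{ij}l_il_j'.
$$

The pairs $(l_i,l_i')$ are independent, bounded and centred. The second moment of the right side is therefore at most $C\sum_i(\sum_j|a_{ij}|)^2$. By the Cauchy–Schwarz inequality in each row, this is at most $C\|N\|^2F_0^2$.

Combining the four steps, the numerator of $\hat\tau$ equals $d^{1/2}F_0\{\tau/9+O_p(1)\}$ and its denominator is $O_p(1)d^{1/2}F_0$. As $r\ge1$, we get $\hat\tau/r^{1/4}\to\infty$ in probability. The statement on power follows from $\min(K+k,p,n)\le(k+1)r$. ∎

*Proof of Corollary 1.* Given $(X,A)$, the variable $\mathrm{tr}(\mathcal E^TN\mathcal E)$ has mean $p\,\mathrm{tr}(N\Sigma)$ and variance at most $2p\|\Sigma\|^2\|N\|_F^2=O_p(npd)$. Also

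$$
E(F_0^2\mid X,A)=p(\mathrm{tr}\,\Sigma)^2+p(p+1)\mathrm{tr}(\Sigma^2)\le3pn^2\|\Sigma\|^2.
$$

The numerator of $\tau$ is thus $n(pd)^{1/2}\{(pd)^{1/2}\bar\beta+o_p(1)\}$, and its denominator is $O_p\{n(pd)^{1/2}\}$. Hence $\tau/p^{1/4}\to\infty$ in probability, and Theorem 2 applies with $r=p$. ∎

### S4. Proof of Theorem 3

The assumptions give $d\ge1$, $b\le1$, $db^2=(\kappa/q)^{1/2}$ and $1\le t_-\le t_+$. They also give

$$
2\rho t_-^2=\max(2\rho,12\rho qb^2)\le\max(1,12\kappa^{1/2})=1.
$$

Since $bt_-/t_+=\max(b/t_+,b^2)\le1$, all $g_{ia}$ lie in $[0,1]$.

*Step 1: Moments.* Condition on $s_i$. The variable $\zeta_{ia}$ is centred and independent of $(\zeta_{ic})_{c>a}$. Hence the coordinates of $z_i$ are centred and uncorrelated, with variances $(Eg_{i1}^2)^{q-a}$.

If $s_i=1$, then $Eg_{i1}^2\ge1-t_+^{-2}$. If $s_i=-1$, then $E|\zeta_{i1}|\le2/t_-$, so

$$
Eg_{i1}^2\ge1-4b/(t_+t_-)\ge1-4t_+^{-2}.
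$$

In both cases the variances lie between $1-4q/t_+^2=1/3$ and $1$.

*Step 2: Planting one factor at a time.* Fix the signs for the rest of the proof. Let $\mathbb G$ be the Erdős–Rényi law, and start from a graph drawn from it. At stage $a=1,\dots,q$, draw the variables $\zeta_{ia}$. Then, independently for each pair with $s_i=1$ and $s_j=-1$, with probability $\eta=1-g_{ia}g_{ja}$ replace $A_{ij}$ by a new Bernoulli variable with mean

$$
\rho(1+b\zeta_{ia}\zeta_{ja}/\eta).
$$

This mean lies in $[0,2\rho t_-^2]$. Indeed, if $\zeta_{ia}=t_+$, then $\eta=1$ and $-1\le b\zeta_{ia}\zeta_{ja}\le t_-^2$. Otherwise $\eta=b|\zeta_{ia}\zeta_{ja}|$, and the mean is $0$ or $2\rho$.

Given all the $\zeta_{ia}$, the links remain independent. Their probabilities $W_{ij}^{(a)}$ after stage $a$ stay in $[0,2\rho t_-^2]$. For nodes of opposite signs,

$$
W_{ij}^{(a)}-\rho=g_{ia}g_{ja}(W_{ij}^{(a-1)}-\rho)+\rho b\zeta_{ia}\zeta_{ja}.
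$$

Thus $W_{ij}^{(q)}=\rho+\rho b\,1(s_i\ne s_j)z_i^Tz_j$, which is (6). This completes the proof of part (1).

After averaging over its own variables $\zeta_{ia}$, each stage is the same Markov kernel $\mathcal K$ on graphs. Markov kernels contract total variation distance, so

$$
\mathrm{TV}(\mathbb G\mathcal K^q,\mathbb G)\le\sum_{a=1}^q\mathrm{TV}(\mathbb G\mathcal K^a,\mathbb G\mathcal K^{a-1})\le q\,\mathrm{TV}(\mathbb G\mathcal K,\mathbb G). \tag{13}
$$

Put $\lambda=\rho b^2/(1-\rho)$ and $\theta=n\lambda$, so that $\theta^2\le4\kappa/q$. We will show, uniformly in the signs, that

$$
\mathrm{TV}(\mathbb G\mathcal K,\mathbb G)\le C(\theta^2+n^{-2}). \tag{14}
$$

Part (2) then follows from (13), $q\le n$ and averaging over the signs.

*Step 3: The second moment for one factor.* Under $\mathbb G\mathcal K$, a pair of opposite signs is linked with conditional probability $\rho(1+b\zeta_i\zeta_j)$. Let $\zeta$ be the vector of the $\zeta_i$ with $s_i=1$, and let $n_-$ be the number of nodes with $s_j=-1$. Let $\mathcal L_\zeta$ be the likelihood ratio with respect to $\mathbb G$ given $\zeta$, with the remaining $\zeta_j$ averaged out.

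For a single link, the likelihood ratios of $\mathrm{Bernoulli}\{\rho(1+x)\}$ and $\mathrm{Bernoulli}\{\rho(1+x')\}$ have expected product $1+xx'\rho/(1-\rho)$ under $\mathrm{Bernoulli}(\rho)$. This number is therefore non-negative.

Let $\zeta'$ be an independent copy of $\zeta$ and put $w_i=\zeta_i\zeta_i'$. Let $v$ be a product of two independent draws from $\pi_{t_-}$. Given $\zeta$, the nodes of negative sign form their links to the nodes of positive sign independently. Hence

$$
E_{\mathbb G}(\mathcal L_\zeta\mathcal L_{\zeta'})=(1+\Delta)^{n_-},\qquad1+\Delta=E_v\prod_i(1+\lambda w_iv), \tag{15}
$$

and every factor in the product is non-negative. The variables $w_i$ and $v$ have mean zero and variance one, with $|w_i|\le t_+^2$ and $|v|\le t_-^2$.

Set

$$
m=2n+4t_+^2\log n=n(2+24qn^{-1}\log n).
$$

Since $e^x\le1+2x$ on $[0,1]$, we have $E\exp(\|\zeta\|^2/t_+^2)\le\exp(2n/t_+^2)$. Therefore $\mathrm{pr}(\|\zeta\|^2>m)\le n^{-4}$. We also have

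$$
\lambda t_-^2m\le1. \tag{16}
$$

If $t_-=1$, the left side is at most $4\kappa^{1/2}+48(\kappa q)^{1/2}n^{-1}\log n\le52\kappa^{1/2}$. If $t_->1$, then $\theta t_-^2\le12\kappa/d$, and the left side is at most $(12\kappa/d)\,26\log n\le312\kappa$. This proves (16).

Expand the product in (15). The monomials $\prod_{i\in I}w_i$ are orthonormal, $Ev=0$, and $|Ev^l|\le t_-^{2(l-2)}$ for $l\ge2$. By (16), $n\lambda^2t_-^4\le1$. For $\Gamma=n_-\Delta$ we thus obtain

$$
E\Gamma=0,\qquad E\Gamma^2\le n^2\sum_{l\ge2}\frac{(n\lambda^2)^lt_-^{4(l-2)}}{l!}\le\theta^4. \tag{17}
$$

Let $\mathcal L^*=E_\zeta\{\mathcal L_\zeta1(\|\zeta\|^2\le m)\}$, and let $\mathcal B$ be the event that $\|\zeta\|^2\le m$ and $\|\zeta'\|^2\le m$. For all real $x$ we have $e^x\le1+x+x^2+e^x1(x>1)$ and $1+x+x^2\ge0$. Hence (15) and (17) give

$$
E_{\mathbb G}(\mathcal L^{*2})\le E(e^\Gamma1_{\mathcal B})\le1+\theta^4+E\{e^\Gamma1(\Gamma>1)1_{\mathcal B}\}. \tag{18}
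$$

*Step 4: The remainder in (18).* Let $S=\sum_iw_i$ and $\Gamma^*=n\lambda^2S^21(|S|\le m)$. On $\mathcal B$ we have $|S|\le m$, so $|\lambda Sv|\le1$ by (16). Then

$$
1+\Delta\le E_v\,e^{\lambda Sv}\le1+\lambda^2S^2,
$$

and therefore $\Gamma\le\Gamma^*$ on $\mathcal B$.

The sum $S$ has independent centred terms bounded by $t_+^2$, with total variance at most $n$. The inequality of Bennett (1962) gives

$$
\mathrm{pr}(|S|>x)\le2\exp\Big\{-\frac{x}{2t_+^2}\log\Big(1+\frac{xt_+^2}{n}\Big)\Big\}\qquad(x>0). \tag{19}
$$

We use it twice.

First, let $x\le m$. By concavity, $\log(1+xt_+^2/n)\ge(x/m)\log(1+12q)$. Concavity also gives $qn^{-1}\log n\le\log(1+12q)$, so $m\le25n\log(1+12q)$. The exponent in (19) is therefore at most

$$
-\frac{x^2}{300nq}\le-\frac{n\lambda^2x^2}{1200\kappa}\le-4n\lambda^2x^2 .
$$

Hence $\mathrm{pr}(\Gamma^*>u)\le2e^{-4u}$ for all $u>0$, and $Ee^{2\Gamma^*}\le3$.

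Second, $\Gamma^*>1$ implies $|S|>x$ with $x=n^{1/2}/\theta$. Put $a=x/t_+^2$. Then $a^2\ge n/(144q\kappa)\ge64$, and the exponent in (19) equals $-(a/2)\log\{1+1/(a\theta^2)\}$. This is decreasing in $a$, so $\mathrm{pr}(\Gamma^*>1)\le2(8\theta^2)^4$.

By the Cauchy–Schwarz inequality, the last term of (18) is at most $C\theta^4$. Since $E_{\mathbb G}\mathcal L^*\ge1-n^{-4}$, we conclude that

$$
E_{\mathbb G}(\mathcal L^*-1)^2\le C\theta^4+2n^{-4}.
$$

The likelihood ratio of $\mathbb G\mathcal K$ differs from $\mathcal L^*$ by at most $n^{-4}$ in $L^1(\mathbb G)$. This proves (14) and the theorem. ∎

### S5. Proof of Theorem 4

Let

$$
q=\min\{\lfloor(K-1)/2\rfloor,p,n\}\ge r/4,\qquad\kappa=\max(\tau_n^2r^{-1/2},n^{-1})\to0,
$$

and define $b$ by $qd^2b^4=\kappa$. Take $n$ large enough for Theorem 3 to apply. Let $\mathbb P_n$ be model (6), with $y_i$ equal to $z_i$ followed by $p-q$ zeros. Since $2q+1\le K$, we have $\mathbb P_n\in\mathcal H_K$.

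Define $\mathbb Q_n$ by drawing $A$ from the Erdős–Rényi law with link probability $\rho$, and then drawing $Y$ from the conditional law $\mathbb P_n(Y\in\cdot\mid A)$. Every graph has positive probability under $\mathbb P_n$, because all the signs may be equal, so this is well defined. It is model (3) with $k_0=1$, $x_i=1$, $J=1$, $\Lambda=0$ and $\mathcal E=Y$, and Assumption I holds.

The two models have the same conditional law of $Y$ given $A$. Their total variation distance therefore equals that between their laws of $A$, which tends to zero by Theorem 3.

Under $\mathbb Q_n$, the index is the following function of the data:

$$
\tau=\frac{|T|}{d^{1/2}\|Y^TY\|_F},\qquad T=\sum_{i\ne j}a_{ij},\qquad a_{ij}=(A_{ij}-\rho)y_i^Ty_j .
$$

It suffices to show that this function is at least $\tau_n$ with probability tending to one under $\mathbb P_n$.

Let $\Sigma_\pm=\mathrm{cov}(z_i\mid s_i=\pm1)$. By part (1) of Theorem 3,

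$$
Ea_{12}=\tfrac12\rho b\,\mathrm{tr}(\Sigma_+\Sigma_-)\ge\rho bq/18,\qquad E(z_1^Tz_2)^2\le q,
$$

$$
Ea_{12}^2\le3\rho t_-^2q,\qquad0\le E(a_{12}\mid s_1,z_1)\le\rho b\|z_1\|^2/2 .
$$

Since $|z_{ia}|\le|\zeta_{ia}|\le t_+$ and $E\zeta_{ia}^2=1$, we also have $E\|z_1\|^4\le q^2+qt_+^2=7q^2$. Terms of $T$ with disjoint index pairs are independent, so

$$
\mathrm{var}(T)\le2n^2Ea_{12}^2+4n^3E\{E(a_{12}\mid s_1,z_1)^2\}\le6ndt_-^2q+7nd^2b^2q^2 .
$$

Now $ET\ge(n-1)dbq/18$, and

$$
t_-^2/(db^2q)=\max\{(\kappa q)^{-1/2},6/d\}\le\max(n^{1/2},6).
$$

Hence $\mathrm{var}(T)/(ET)^2\to0$, and $T\ge ndbq/20$ with probability tending to one. Moreover,

$$
E\|Y^TY\|_F^2\le nE\|z_1\|^4+n^2E(z_1^Tz_2)^2\le8n^2q .
$$

As $(dq)^{1/2}b=(\kappa q)^{1/4}$, these two bounds show that $(\kappa q)^{1/4}/\tau=O_p(1)$. Finally,

$$
(\kappa q)^{1/4}/\tau_n\ge\{r^{1/4}/(2\tau_n)\}^{1/2}\to\infty .
$$

Thus $\tau\ge\tau_n$ with probability tending to one. ∎
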